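\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Fast Mixing of Exponentially Weighted Stochastic Gradient MCMC for Log-Concave Targets whose Curvature Controls the Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Wang, Zha and Tao proposed to let the weight of a stochastic gradient depend on the momentum of the sampler, so that subsampling noise does not add to thermal noise. They left a tight convergence analysis open. We construct a new sampler of this kind and bound its error in relative entropy from a cold start. Let the target be proportional to $e^{-V}$, with $V$ convex on a ball or polytope in $\R^d$, and let $C$ be its Talagrand constant. Suppose that the stochastic gradients are unbiased and bounded by $G$, and that their variance along each chord is at most $s$ times the Bregman divergence of $V$ along that chord. Then $\widetilde O(s+d+G\sqrt C)$ stochastic gradients suffice, with polylogarithmic dependence on the accuracy. Neither smoothness nor strong convexity is assumed. The ratio $s$ is affine invariant. A truncated form of it, which is all we need, is $O(n)$ for posteriors with $n$ uniformly exp-concave data terms and for exponential families accessed by simulating single observations. If also $d+G\sqrt C=O(n)$, these posteriors are sampled with $\widetilde O(n)$ single-observation gradients, without control variates or matrices, where earlier high-accuracy bounds can be of order $n^2$. For $G\sqrt C$ of order $s+d$, we prove that the general bound is optimal up to logarithms.
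\end{abstract}

\section{Introduction}

Suppose we wish to sample $\pi\propto e^{-V}$ on a subset of $\R^d$, and can only afford a noisy estimate $g$ of $\nabla V$. The standard case is a posterior with $V=\sum_{i=1}^nV_i$ and $g=n\nabla V_I$ for a random index $I$. Stochastic gradient (SG) MCMC inserts $g$ into a Langevin scheme \cite{WT,CFG}. The noise of $g$ then heats the system, and the chain converges to the wrong law.

Li, Wang, Zha and Tao \cite{LWZT} traced this error to the independence of the subsampling noise from the sampler's own randomness. Their exponentially weighted stochastic gradient (EWSG) method couples the two. With the recommended hyperparameter, the probability of choosing a gradient $g$ contains the factor $\exp(h\ip gr/2)$, where $r$ is the momentum and $h$ the step size. The aim is to get the entire distribution right at the speed of an ordinary SG method. Their global error bound concerns time averages of test functions, and they leave a tight convergence rate for nonlinear problems open.

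What rate should one hope for? The best published high-accuracy bounds known to us charge the squared norm of the noise times an isoperimetric constant of $\pi$ \cite{CCDR}. This adds up the noise in all directions and divides by the curvature in the flattest one. In a statistical model, however, noise and curvature are linked by the information identity: the covariance of the score equals the expected Hessian. Direction by direction, the ratio of noise to curvature is then about $n$, which is one pass over the data.

In this paper we show that momentum-dependent weights achieve this ratio. For convex $V$, write
\[
D_V(y,\theta)=V(y)-V(\theta)-\ip{\nabla V(\theta)}{y-\theta}.
\]
Suppose that the domain is a ball or polytope, that $g$ is unbiased with $|g|\le G$, and that
\begin{equation}\label{eq:ratio}
\operatorname{Var}\ip{g(\theta)}{\theta-y}\le s\,D_V(y,\theta)\qquad\text{for all }\theta,y.
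\end{equation}
Let $C$ be the constant in Talagrand's transport inequality for $\pi$. Theorem \ref{thm:main} shows that, from the uniform distribution, our sampler reaches relative entropy $\varepsilon$ after an expected number
\[
\widetilde O\big(s+d+G\sqrt C\big)
\]
of stochastic gradients. The variance enters through the affine invariant $s$. The coordinate-dependent quantity $G^2C$ enters only through its square root. The noise law may vary discontinuously with $\theta$, and the sampler never estimates it.

The sampler is a new member of the EWSG family, and our results do not cover the algorithm of \cite{LWZT} itself. Each step reads one gradient and multiplies it by a random scalar weight. Section \ref{sec:app} applies the theorem to exp-concave data terms, to exponential families with intractable normalizing constants, and to nonsmooth potentials. It also gives a lower bound that matches when $G\sqrt C$ is of order $s+d$.

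Throughout, $|\cdot|$ is the Euclidean norm. The notation $\widetilde O$ hides logarithms of $s$, $d$, $G\sqrt C$, $1/\varepsilon$ and $G$ times the diameter of the domain. Numerical constants are not optimized.

\section{Related Works}

\paragraph{Stochastic Gradient MCMC}
The heating can be offset by a friction matrix when the noise covariance is known or estimated \cite{CFG,MW}. Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} obtained high accuracy without this knowledge. For a $\beta$-smooth potential and noise of norm at most $G$, they need $\widetilde O(C_{\rm LSI}(\beta\sqrt d+G^2))$ queries. For a $G$-Lipschitz potential they need $\widetilde O(C_{\rm PI}G^2)$ queries from a warm start. Here $C_{\rm LSI}$ and $C_{\rm PI}$ are the log-Sobolev and Poincar\'e constants, and convexity is not required. Gopi, Lee and Liu \cite{GLL} need $\widetilde O(G^2/\alpha)$ stochastic value queries for Lipschitz losses with an $\alpha$-strongly convex regularizer. Lower bounds appear in \cite{CBL,CCDR,JPS}.

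\paragraph{Variance Reduction}
For smooth finite sums, control variates reduce the noise \cite{Dubey,LST}. The high-accuracy bound in \cite{CCDR} is $\widetilde O(n+\kappa\sqrt{nd})$, where $\kappa$ is the condition number. These methods need smooth terms and repeated access to the same datum. We use neither.

\paragraph{Piecewise Deterministic Samplers}
The Zig-Zag and bouncy particle samplers remain exact under subsampling because their balance equation is linear in the gradient \cite{BFR,BVD}. We use the same principle. Monmarch\'e, Rousset and Zitt \cite{MRZ} constructed velocity jumps that interpolate between bounces and Hamiltonian motion. Our small random kicks are related to theirs.

\paragraph{Entropic Hypocoercivity}
Lu \cite{Lu} proved accelerated entropy decay for underdamped Langevin dynamics by pairing the momentum with the Brenier displacement towards $\pi$. We borrow this test function and his Gaussian bound on the resulting stress term. Entropy decay for piecewise deterministic and Metropolized samplers with exact gradients is studied in \cite{MoW,LL,BR}.

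\section{Free Flight and Random Kicks: the Continuous Time Backbone}\label{sec:back}

Let $K\subset\R^d$ be a closed ball or a bounded convex polytope with nonempty interior. Let $\pi\propto e^{-V}1_K$. A query at $\theta$ returns $g(\theta,z)$, where $g$ is measurable and $z$ is a fresh random variable.

The state is $X=(\theta,r)\in K\times\R^d$. The flow $\Phi_t$ moves $\theta$ with velocity $r$ and reflects $r$ specularly at $\partial K$. Outside a null set it is defined for all $t\in\R$, with finitely many reflections in finite time, and it preserves Lebesgue measure \cite[Ch.~6]{CFS}.

An \emph{epoch} starts from $\theta_0$ and an independent $r_0\sim\mathcal N(0,I)$. It lasts for an independent exponential time $S$ of mean $T$. The state follows $\Phi_t$, except at the times of a Poisson process of rate $1/h$. At each such time we query $g=g(\theta,z)$, draw a weight $W$, and apply the \emph{kick}
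\[
r\leftarrow r-hWg .
\]
The epoch returns $\theta_S$. It uses $N=T/h$ queries on average.

Let $\mu$ be the law of $X_S$. We write $\E_\mu$ for expectation when $(\theta,r)\sim\mu$ and $(z,W)$ is then drawn as for a kick at that state. Since $S$ is exponential, $\mu$ is also the normalized occupation measure of the epoch. Hence, for nonnegative or integrable $f$ and $F$,
\begin{equation}\label{eq:occ}
\E\int_0^Sf(X_t)\,dt=T\,\E_\mu f,\qquad
\E\sum_{\text{kicks }t<S}F(X_{t-},z,W)=N\,\E_\mu F .
\end{equation}

\section{Method}

\subsection{Motivation: The Cost of Weights that Ignore the Momentum}

The following example takes $K=\R^d$, so that there are no reflections.

\begin{theorem}\label{thm:heat}
Let $V=|\theta|^2/2$ and $g=\theta+\sqrt s\,z$, with $z$ uniform on $\{\pm1\}^d$. Take $T=1$, and let the weights be i.i.d., independent of everything else, with mean one and finite variance. If $\rho$ is invariant under an epoch and $X_S$ has finite second moments, then
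\[
\KL(\rho\|\pi)\ge\frac d2\Big(\frac sN-\log\big(1+\frac sN\big)\Big).
\]
\end{theorem}

Thus $\KL(\rho\|\pi)\le1$ forces $N=\Omega(s\sqrt d)$. The weights below solve the same problem with $\widetilde O(s+d)$ queries; see Section \ref{sec:nonsmooth}.

\subsection{Exponential Weights that Depend on the Momentum}

Fix $L\ge2$, and put $c=1/250$ and $\Lambda=2L/c$. Define
\[
\sigma(q)=\Lambda^{-1}\log\big(1+e^{\Lambda(q-c)}\big),\qquad
\psi(q)=\sigma(q)-\sigma(-q),\qquad \chi(q)=q-\psi(q).
\]
The function $\chi$ is a smooth clipping of $q$. It is odd, increasing and $1$-Lipschitz, with range $(-c,c)$. Given $r$ and $g$, set $q_w=h\ip g{r-hwg}$ and draw $W\ge0$ from
\begin{equation}\label{eq:W}
\mathbb P(W>w)=\exp\Big(-w+\int_0^w\chi(q_v)\,dv\Big).
\end{equation}
Its hazard rate $1-\chi(q_w)$ lies in $[1-c,1+c]$. So $W$ has exponential tails and
\begin{equation}\label{eq:mean}
\big|\E[W\mid r,g]-1\big|\le1/200 .
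\end{equation}

A formal calculation explains this choice. Ignore the clipping, so that $\chi(q)=q$. If $r$ has the standard Gaussian density $\phi$, then the new momentum $r'$ and the weight have joint density
\[
\phi(r')\,\big(1-h\ip g{r'}\big)\,e^{-w}.
\]
This is \emph{linear} in $g$. An unbiased stochastic gradient therefore acts on the Gibbs law exactly as the full gradient does. Moreover, the weight is standard exponential whatever $g$ was. The next theorem is the rigorous form of these observations.

\begin{theorem}\label{thm:local}
Fix $g\in\R^d$ with $h|g|\le1/(1000\sqrt L)$.
\begin{enumerate}
\item[(i)] For every measurable $f\ge0$,
\[
\int\E\Big[e^{-\int_0^W\chi(q_w)dw}f(r-hWg,W)\Big]dr
=\int\!\!\int_0^\infty\big(1-\chi(h\ip g{r})\big)f(r,w)\,e^{-w}\,dw\,dr .
\]
\item[(ii)] For every $r$, $\ \psi(q_0)-\E\int_0^W\psi(q_w)\,dw\le e^{-L}$.
\end{enumerate}
\end{theorem}

Part (ii) bounds the entropy that clipping can create. It holds for every momentum, however atypical, which is what permits a cold start.

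\subsection{Non-asymptotic Error Bound}

We make three assumptions, with constants $G,C,s>0$ and $\delta\ge0$.

\begin{enumerate}
\item[(A1)] $V$ is convex and $G$-Lipschitz on $K$, and $|g|\le G$. For almost every $\theta$, we have $|\E_zg(\theta,z)-\nabla V(\theta)|\le\delta$.
\item[(A2)] $\mathcal W_2^2(\rho,\pi)\le2C\,\KL(\rho\|\pi)$ for all $\rho$, where $\mathcal W_2$ is the quadratic Wasserstein distance.
\item[(A3)] For almost every $\theta$ and all $y\in K$, the variable $Z=\ip{g(\theta,z)-\nabla V(\theta)}{\theta-y}$ satisfies
\[
\E_z\min\Big\{\frac{Z^2}s,\frac{|Z|}{20}\Big\}\le D_V(y,\theta)+\frac{|\theta-y|^2}{C}.
\]
\end{enumerate}

Assumption (A2) holds with $C=O((\diam K)^2)$ for every convex $V$ \cite{Bobkov,OV}. It holds with $C=1/\alpha$ when $V$ is $\alpha$-strongly convex \cite{OV}. For unbiased gradients, (A3) is weaker than \eqref{eq:ratio}.

\begin{theorem}\label{thm:main}
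Assume (A1)--(A3). Use the weights \eqref{eq:W} with $L\ge2$, $T=\sqrt C$ and $h=T/N$, where
\[
N\ge\max\big\{s+d+10,\ 1000\,G\sqrt{CL}\big\}.
\]
If $\KL(\rho_0\|\pi)<\infty$, the law $\rho_k$ of the position after $k$ epochs satisfies
\begin{equation}\label{eq:main}
\KL(\rho_k\|\pi)\le\Big(\frac{32}{33}\Big)^k\KL(\rho_0\|\pi)+32Ne^{-L}+82\,C\delta^2 .
\end{equation}
In particular, let $\delta=0$, $\varepsilon\in(0,1/2]$ and $Q=s+d+G\sqrt C$. Starting from the uniform law on $K$, one reaches $\KL(\rho_k\|\pi)\le\varepsilon$ with an expected number of queries
\begin{equation}\label{eq:cost}
O\Big(\big(s+d+G\sqrt{C\log(Q/\varepsilon)}\big)\log\big(2+G\diam(K)/\varepsilon\big)\Big).
\end{equation}
\end{theorem}

\noindent\textbf{Remark} (\emph{reading the bound}).
The first term in \eqref{eq:main} describes mixing. The second is the whole effect of the step size and the gradient variance on the limit, and it can be made exponentially small in $1/(hG)^2$. The third is the effect of gradient bias. It has the same order as the error that a linear perturbation of slope $\delta$ causes for a Gaussian target of variance $C$.

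\medskip
\noindent\textbf{Remark} (\emph{why the ratio $s$ appears}).
Heuristically $\E[W\mid r,g]\approx1+h\ip gr$, so the kicks exert the friction $h\,\E[gg^\top]$. Noisy directions are slowed down, but by (A3) they are also the stiff directions. The data act as a preconditioner that is never formed. The proof makes this precise in two steps. A systematic deviation of the weights from one consumes entropy (Lemma \ref{lem:entropy}). Without such a deviation, the position feels the true force (Lemma \ref{lem:virial}).

\subsection{Practical Implementation}

Algorithm \ref{alg} draws $W$ by thinning. Each proposal is accepted with probability above $0.99$, and the inner loop needs only the scalars $\ip gr$ and $|g|^2$. In a box, a flight is computed by folding each coordinate. In a ball, the path lies in a plane and its complete chords are congruent, so the flight again has a closed form. In both cases a step takes $O(d)$ expected real-number operations besides the query, and only $\theta$, $r$ and $g$ are stored. For a general polytope, \eqref{eq:cost} counts queries but not reflections.

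\begin{algorithm}[h]
\caption{One epoch}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} position $\theta$ and parameters $T,h,L$
\STATE Draw $r\sim\mathcal N(0,I)$, and $S$ exponential with mean $T$
\LOOP
\STATE Draw $\tau$ exponential with mean $h$
\STATE $(\theta,r)\gets\Phi_{\min\{\tau,S\}}(\theta,r)$ and $S\gets S-\tau$; if $S\le0$, \textbf{return} $\theta$
\STATE Query $g\gets g(\theta,z)$ and set $W\gets0$
\REPEAT
\STATE Add to $W$ an exponential variable of rate $1+c$
\UNTIL{a coin of success probability $(1-\chi(q_W))/(1+c)$ succeeds}
\STATE $r\gets r-hWg$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Applications}\label{sec:app}

In Sections \ref{sec:exp} and \ref{sec:fam}, $V_0$ is any convex $G_0$-Lipschitz prior potential on $K$, and $C$ satisfies (A2) for the posterior. Gradients of nonsmooth functions are measurable choices of subgradients. Costs are expected numbers of queries to reach relative entropy $\varepsilon$ from the uniform law.

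\subsection{Exp-Concave Data Terms}\label{sec:exp}

A function $f$ is $\eta$-exp-concave if $e^{-\eta f}$ is concave \cite{HAK}. Examples are squared and logistic losses with bounded predictions and labels, negative log-likelihoods of mixture weights, and maxima of such losses.

\begin{corollary}\label{cor:exp}
Let $V=V_0+\sum_{i=1}^nV_i$, where $V_i$ is $\eta_i$-exp-concave and $G_i$-Lipschitz on $K$. Put $m_i=1/\eta_i+G_i\sqrt C$ and $M=\sum_im_i$. Draw $I=i$ with probability $m_i/M$, and use $g=\nabla V_0+(M/m_I)\nabla V_I$. Then the cost is
\[
\widetilde O\big(M+d+G_0\sqrt C\big).
\]
The same bound holds for $V=V_0+n\,\E_zf(\cdot,z)$ and $g=\nabla V_0+n\nabla f(\cdot,z)$, if each $f(\cdot,z)$ is $\eta_1$-exp-concave and $G_1$-Lipschitz and $M=nm_1$.
\end{corollary}

For instance, suppose the prior is $\alpha$-strongly log-concave, $\eta_i=\Omega(1)$ and $G_i=O(\sqrt\alpha)$. The last condition says that moving by one prior standard deviation changes a single log-likelihood by $O(1)$. If $d+G_0/\sqrt\alpha=O(n)$, then \emph{polylogarithmically many data passes suffice}, however ill-conditioned or nonsmooth the posterior is. In this setting $G^2/\alpha$ can be of order $n^2$. So can the largest eigenvalue of the noise covariance divided by $\alpha$.

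\subsection{Exponential Families with Intractable Normalizing Constants}\label{sec:fam}

Let $p_\theta(dx)=e^{\ip\theta{t(x)}-F(\theta)}\nu(dx)$, with $\nu$ a probability measure and $|t|\le R$. Given $n$ observations with average statistic $\bar t$, the posterior potential is $V=V_0+n(F(\theta)-\ip\theta{\bar t})$. For Markov random fields and random graph models, $F$ is typically unavailable and one simulates from $p_\theta$ instead.

\begin{corollary}\label{cor:fam}
Use $g=\nabla V_0+n(t(x)-\bar t)$, where $x$ is one exact draw from $p_\theta$. The total number of simulated observations needed is
\[
\widetilde O\big(n+d+(G_0+nR)\sqrt C\big).
\]
\end{corollary}

When $R\sqrt C=O(1)$ and $d+G_0\sqrt C=O(n)$, a posterior sample thus costs polylogarithmically many synthetic data sets. The exchange algorithm \cite{MGM} uses one such data set for each Metropolis step.

\subsection{Nonsmooth Potentials and a Lower Bound}\label{sec:nonsmooth}

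If $g$ is unbiased with covariance at most $\lambda I$, then (A3) holds with $s=1+\lambda C$. Under (A1) and (A2), the cost is therefore $\widetilde O(\lambda C+d+G\sqrt C)$.

This also covers $V=f+\alpha|\theta|^2/2$ on $\R^d$, with $f$ convex and unbiased stochastic gradients of $f$ bounded by $G$. The minimizer has norm at most $G/\alpha$. By Gaussian concentration, the centred ball of radius $G/\alpha+(\sqrt d+\sqrt{2\log(1/\varepsilon)})/\sqrt\alpha$ has mass at least $1-\varepsilon$. Running the sampler on that ball costs $\widetilde O(\lambda/\alpha+d+G/\sqrt\alpha)$. For the example of Theorem \ref{thm:heat}, this is $\widetilde O(s+d)$.

\begin{theorem}\label{thm:lower}
Let $s\ge16$ and $d\ge1$. Consider all instances of (A1)--(A3) with $\delta=0$ and $G\sqrt C\le9(s+d)$. Suppose a randomized adaptive algorithm, given $K,G,C,s$ and the oracle, has total variation error at most $1/8$ on each of them. Then it makes at least $(s+d)/11$ queries in expectation on some instance.
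\end{theorem}

On this class, \eqref{eq:cost} is optimal up to logarithms. We do not claim optimality elsewhere. In particular, for smooth well-conditioned targets with little noise, the term $d$ is avoidable \cite{CCDR}. Our proof needs convexity, so it does not cover the neural network posteriors tested in \cite{LWZT}.

\appendix

\section{Proof of Theorem \ref{thm:heat}}

Start the epoch from $\rho$ and use \eqref{eq:occ} to compute expected changes, with $T=Nh=1$. The expected change of $|\theta|^2/2$ is zero, so $\E_\mu\ip\theta r=0$. The expected change of $\ip\theta r$ is then also zero, which gives $\E_\mu|r|^2=\E_\mu|\theta|^2$. Finally,
\[
\E_\mu|r|^2-d=N\big(-2h\,\E_\mu\ip\theta r+h^2\,\E W^2\,\E_\mu|g|^2\big)\ge sd/N .
\]
Thus $\E_\rho|\theta|^2=d(1+x)$ with $x\ge s/N$. The centred isotropic Gaussian maximizes entropy for a given second moment. Hence $\KL(\rho\|\pi)\ge\frac d2(x-\log(1+x))$, which increases in $x\ge0$. \qed

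\section{Proof of Theorem \ref{thm:local}}

(i) The density of $W$ at $w$ is $(1-\chi(q_w))\exp(-w+\int_0^w\chi(q_v)dv)$. The left side therefore equals
\[
\int_0^\infty e^{-w}\int\big(1-\chi(h\ip g{r-hwg})\big)f(r-hwg,w)\,dr\,dw .
\]
Translate $r$ in the inner integral.

(ii) Write $q=q_0$ and $a=h^2|g|^2$, so that $q_w=q-aw$. The hypothesis gives $a\le\Lambda a\le c/8$. Since $x/(1+x)\le\log(1+x)$, we have $0\le\sigma'\le\Lambda\sigma$. Hence
\[
\sigma(q_w)\ge\sigma(q)e^{-cw/8},\qquad \sigma(-q_w)\le\sigma(-q)e^{cw/8}.
\]
Also $\sigma(x)\le e^{-L}/\Lambda$ for $x\le c/2$. In particular $\chi(c/2)\ge c/2-e^{-L}/\Lambda\ge2c/5$. The quantity to be bounded is $e_++e_-$, where
\[
e_+=\sigma(q)-\int_0^\infty\mathbb P(W>w)\,\sigma(q_w)\,dw,\qquad
e_-=\int_0^\infty\mathbb P(W>w)\,\sigma(-q_w)\,dw-\sigma(-q).
\]

If $q<c/2$, then $e_+\le e^{-L}/\Lambda$. If $q\ge c/2$, then $\chi(q_w)\ge2c/5-aw$. The integral in $e_+$ is then at least
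\[
\sigma(q)\int_0^\infty e^{-w}e^{cw/4-aw^2/2}\,dw\ge\sigma(q)\,(1+c/4-a)\ge\sigma(q),
\]
so $e_+\le0$.

If $q\le-c/2$, then $\chi(q_w)\le-2c/5$ for all $w$. Thus $\mathbb P(W>w)e^{cw/8}\le e^{-w}$ and $e_-\le0$. If $q>-c/2$, the bound $\mathbb P(W>w)\le e^{-(1-c)w}$ gives $e_-\le\sigma(-q)\le e^{-L}/\Lambda$.

In all cases $e_++e_-\le2e^{-L}/\Lambda\le e^{-L}$. \qed

\section{Proof of Theorem \ref{thm:main}}

We analyse one epoch, started from a law $\rho_0$ with $H_0=\KL(\rho_0\|\pi)<\infty$. The choice of $N$ gives $hG\le1/(1000\sqrt L)$, so Theorem \ref{thm:local} applies to every kick.

Flights preserve absolute continuity, and so do kicks, by Theorem \ref{thm:local}(i). Hence the process is almost surely well defined and $\mu$ has a density $p$. By \eqref{eq:occ}, the path almost surely spends zero time in any fixed null set. All moments of $\mu$ are finite, because $|r_S|\le|r_0|+hG\sum_{\rm kicks}W$.

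Let $\rho$ be the position marginal of $\mu$, and let $\Pi=\pi\otimes\mathcal N(0,I)$. Define
\[
H_\theta=\KL(\rho\|\pi),\qquad
H_r=\E_\mu\KL\big(\mathrm{Law}(r\mid\theta)\,\|\,\mathcal N(0,I)\big),\qquad
u(\theta,z)=\E_\mu[W\mid\theta,z]-1 .
\]
Then $\KL(\mu\|\Pi)=H_\theta+H_r$, and $|u|\le1/200$ by \eqref{eq:mean}. We will use the Gibbs inequality $\E_\nu f\le\KL(\nu\|\nu')+\log\E_{\nu'}e^f$. Applied to linear functions of $r$, it gives
\begin{equation}\label{eq:current}
\E_\mu\big|\E_\mu[r\mid\theta]\big|^2\le2H_r .
\end{equation}

\subsection*{The entropy cost of distorted weights}

The first lemma is a change of measure in the spirit of fluctuation theorems \cite{Crooks}. Put $\bar\chi(\theta,r)=\E_z\chi(h\ip{g(\theta,z)}r)$. For measurable $b=b(\theta,z)$ with $|b|\le1/2$, define
\[
\mathcal M_t=\exp\Big(\frac1h\int_0^t\bar\chi(X_v)\,dv\Big)
\prod_{\text{kicks up to }t}(1+b)\exp\Big(-bW-\int_0^W\chi(q_w)\,dw\Big).
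\]

\begin{lemma}\label{lem:volume}
Let $\E_x$ denote expectation for the process started at $x$ and never stopped. For all $t\ge0$ and $f\ge0$,
\[
\int\E_x[\mathcal M_tf(X_t)]\,dx\le\int f(x)\,dx .
\]
\end{lemma}

\begin{proof}
Let $\gamma=(1-\bar\chi)/h>0$. Define the weighted flight and kick operators
\begin{align*}
P_tf(x)&=e^{-\int_0^t\gamma(\Phi_vx)dv}f(\Phi_tx),\\
\mathcal Jf(\theta,r)&=h^{-1}\,\E\big[(1+b)e^{-bW-\int_0^W\chi(q_w)dw}f(\theta,r-hWg)\big].
\end{align*}
The operator $P_t$ includes the probability $e^{-t/h}$ of having no kick. Since $b$ does not depend on $r$ and $\int_0^\infty(1+b)e^{-(1+b)w}dw=1$, Theorem \ref{thm:local}(i) gives $\int\mathcal Jf=\int\gamma f$.

Let $U_t^jf(x)$ be the contribution to $\E_x[\mathcal M_tf(X_t)]$ from paths with at most $j$ kicks. Then $U^0_t=P_t$. Splitting at the last kick gives
\[
U^{j+1}_tf=P_tf+\int_0^tU^j_{t-\tau}\mathcal JP_\tau f\,d\tau .
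\]
We claim that $\int U_t^jf\le\int f$ for all $t$ and $f\ge0$. This holds for $j=0$, because $\Phi_t$ preserves Lebesgue measure. If it holds for $j$, then
\begin{align*}
\int U^{j+1}_tf&\le\int P_tf+\int_0^t\!\!\int\gamma\,P_\tau f\,dx\,d\tau\\
&=\int f(x)\Big[e^{-\int_0^t\gamma(\Phi_{-v}x)dv}
+\int_0^t\gamma(\Phi_{-\tau}x)\,e^{-\int_0^\tau\gamma(\Phi_{-v}x)dv}\,d\tau\Big]dx .
\end{align*}
The bracket equals one. Let $j\to\infty$ by monotone convergence.
\end{proof}

\begin{lemma}\label{lem:entropy}
$\displaystyle H_\theta+\frac12H_r+\frac N3\,\E_\mu u^2\le H_0+Ne^{-L}+C\delta^2$.
\end{lemma}

\begin{proof}
Let $p_0$ be the density of $X_0$. Apply Lemma \ref{lem:volume} with $f=p$ and average over $S$. This gives $\E[\mathcal M_S\,p(X_S)/p_0(X_0)]\le1$. The variables $\log\mathcal M_S$ and $\log p_0(X_0)$ are integrable. So is the negative part of $\log p(X_S)$, since $\mu$ has a finite second moment. Jensen's inequality and \eqref{eq:occ} yield
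\begin{equation}\label{eq:ent}
\int p\log p-\int p_0\log p_0\le N\,\E_\mu\Big[-\chi(q_0)+\int_0^W\chi(q_w)\,dw-\log(1+b)+bW\Big].
\end{equation}
In particular $H_\theta$ and $H_r$ are finite.

A kick changes $|r|^2/2$ by $-\int_0^Wq_w\,dw$, and flights leave it unchanged. Hence
\begin{equation}\label{eq:kin}
\tfrac12\,\E\big[|r_S|^2-|r_0|^2\big]=-N\,\E_\mu\int_0^Wq_w\,dw .
\end{equation}
The function $t\mapsto V(\theta_t)$ is absolutely continuous, with derivative $\ip{\nabla V(\theta_t)}{r_t}$ at almost all times. Using (A1), \eqref{eq:current} and $T^2=C$,
\begin{equation}\label{eq:pot}
\begin{aligned}
\E[V(\theta_S)-V(\theta_0)]=T\,\E_\mu\ip{\nabla V}r
&\le N\,\E_\mu q_0+T\delta\sqrt{2H_r}\\
&\le N\,\E_\mu q_0+\tfrac12H_r+C\delta^2 .
\end{aligned}
\end{equation}
The left sides of \eqref{eq:ent}--\eqref{eq:pot} add up to $H_\theta+H_r-H_0$. On the right, the terms in $q$ and $\chi$ combine to $N\,\E_\mu[\psi(q_0)-\int_0^W\psi(q_w)dw]$. This is at most $Ne^{-L}$ by Theorem \ref{thm:local}(ii).

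Finally choose $b=-u/(1+u)$, which is allowed because the process does not depend on $b$. Then
\[
\E_\mu[\log(1+b)-bW]=\E_\mu[u-\log(1+u)]\ge\tfrac13\,\E_\mu u^2 .\qedhere
\]
\end{proof}

\subsection*{Testing the motion against optimal transport}

We use three standard facts; see \cite[Thm.~4.4]{McCann} and \cite[Thms.~9.4 and 14.25]{Villani}.
\begin{itemize}
\item (Brenier) The optimal map from $\rho$ to $\pi$ is the gradient of a convex function $\varphi$. Replacing $\varphi$ by $\sup_{y\in K}(\ip\cdot y-\varphi^*(y))$, we may assume that it is finite on $\R^d$ with all subgradients in $K$. Fix a Borel selection $y(\theta)\in\partial\varphi(\theta)$.
\item (Alexandrov) The map $y$ is differentiable almost everywhere. Its derivative $A(\theta)$ is symmetric and positive semidefinite.
\item (McCann) The densities satisfy $\rho(\theta)=\pi(y(\theta))\det A(\theta)$ for $\rho$-almost every $\theta$.
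\end{itemize}
Put $\xi=\theta-y(\theta)$, $\ell=\log(\rho/\pi)(\theta)$ and $J=\log\det A(\theta)$. The last fact and (A2) give
\begin{equation}\label{eq:MA}
V(\theta)-V(y(\theta))=\ell-J,\qquad \E_\mu\ell=H_\theta,\qquad \E_\mu|\xi|^2\le2CH_\theta .
\end{equation}
Since $V$ is bounded and $\ell$ is integrable, $J$ is integrable.

\begin{lemma}\label{lem:virial}
$\displaystyle\E_\mu[W\ip g\xi]\le8H_r+\frac14H_\theta-\E_\mu J-\E_\mu\min\Big\{\frac{J^2}{5d},\frac{2|J|}5\Big\}$.
\end{lemma}

\begin{proof}
Follow $Y_t=\ip{\xi(\theta_t)}{r_t}$ along the path.

On a straight segment, $t\mapsto\ip{y(\theta_t)}r$ is nondecreasing, with derivative $r^\top Ar$ at almost all times. The increment of a nondecreasing function is at least the integral of its derivative. So $Y$ grows by at most $\int(|r|^2-r^\top Ar)\,dt$.

At a reflection with outer normal $\mathbf n$, $Y$ changes by $-2\ip r{\mathbf n}\ip\xi{\mathbf n}$. This is nonpositive, because $r$ points outwards and $y(\theta)\in K$.

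At a kick, $Y$ changes by $-hW\ip g\xi$.

We have $\E Y_0=0$, since $r_0$ is centred and independent of $\theta_0$. Therefore \eqref{eq:occ} gives
\begin{equation}\label{eq:vir}
\E_\mu[W\ip g\xi]\le\E_\mu\big[|r|^2-r^\top Ar\big]-T^{-1}\,\E_\mu\ip\xi r .
\end{equation}
By \eqref{eq:current} and \eqref{eq:MA}, the last term is at most $2\sqrt{H_\theta H_r}\le H_\theta/4+4H_r$.

For the first term, apply the Gibbs inequality to $(|r|^2-r^\top Ar)/4$ conditionally on $\theta$, as in \cite{Lu}. The Gaussian integral gives
\[
\E_\mu\big[|r|^2-r^\top Ar\big]\le4H_r-2\,\E_\mu\log\det\frac{I+A}2 .
\]
Let $e^{x_1},\dots,e^{x_d}$ be the eigenvalues of $A$, so that $J=\sum_ix_i$. By convexity of $\log\cosh$,
\[
2\log\det\frac{I+A}2=J+2\sum_i\log\cosh\frac{x_i}2\ge J+2d\log\cosh\frac J{2d}.
\]
The inequality $\log\cosh x\ge\frac25\min\{x^2,|x|\}$ completes the proof.
\end{proof}

The last term in Lemma \ref{lem:virial} is a dimensional gain of the type found in \cite{BGG}. It will pay for the friction along the mean gradient.

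\subsection*{Conclusion}

Let $B=D_V(y(\theta),\theta)\ge0$ and $Z=\ip{g-\nabla V(\theta)}\xi$. By \eqref{eq:MA},
\[
\ip g\xi=Z+B+\ell-J .
\]
This quantity depends only on $(\theta,z)$, so $W$ may be replaced by $1+u$ in Lemma \ref{lem:virial}. Moreover,
\[
|\E_\mu Z|\le\delta\sqrt{2CH_\theta}\le H_\theta/50+25\,C\delta^2 .
\]
The terms $\E_\mu J$ cancel, and we obtain
\begin{equation}\label{eq:comb}
0.73\,H_\theta+0.99\,\E_\mu B+\E_\mu\min\Big\{\frac{J^2}{5d},\frac{2|J|}5\Big\}
\le8H_r+25\,C\delta^2+\E_\mu\big[|u|\,(|Z|+|\ell|+|J|)\big].
\end{equation}

For any $x$ and $\kappa>0$, we have both $|ux|\le\kappa x^2+u^2/(4\kappa)$ and $|ux|\le|x|/200$. Hence
\begin{align*}
|uZ|&\le\tfrac1{10}\min\{Z^2/s,\,|Z|/20\}+\tfrac52\,s\,u^2,\\
|u\ell|&\le\tfrac1{100}\min\{\ell^2,|\ell|\}+25\,u^2,\\
|uJ|&\le\min\{J^2/(5d),\,2|J|/5\}+\tfrac54\,d\,u^2 .
\end{align*}
By (A3) and \eqref{eq:MA}, the first minimum has expectation at most $\E_\mu B+2H_\theta$. For the second, use the elementary inequality
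\begin{equation}\label{eq:elem}
\min\{x^2,|x|\}\le e\,(e^{-x}-1+x).
\end{equation}
Since $\E_\mu e^{-\ell}\le1$, the second minimum has expectation at most $3H_\theta$. The third minimum appears on the left of \eqref{eq:comb}. Substituting, and using $0.73-0.2-0.03=\frac12$, we get
\[
H_\theta\le16H_r+\big(5s+\tfrac52d+50\big)\E_\mu u^2+50\,C\delta^2
\le32\Big(\frac12H_r+\frac N3\,\E_\mu u^2\Big)+50\,C\delta^2 .
\]
The last step uses $N\ge s+d+10$. Lemma \ref{lem:entropy} now gives
\[
33H_\theta\le32H_0+32Ne^{-L}+82\,C\delta^2 .
\]
Iterating proves \eqref{eq:main}.

For \eqref{eq:cost}, take $L=23+2\log(Q/\varepsilon)$ and $N=s+d+10+1000\,G\sqrt{CL}$. Then $N\le1000\,Q\sqrt L$, so $32Ne^{-L}\le32000\,Qe^{-L/2}\le\varepsilon/2$. The uniform law has $\KL(\rho_0\|\pi)\le G\diam K$. Thus $k=\lceil33\log(2+2G\diam(K)/\varepsilon)\rceil$ epochs suffice, and they use $kN$ queries in expectation. \qed

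\section{Proofs of Corollaries \ref{cor:exp} and \ref{cor:fam}}

Write $\omega(x)=\min\{x^2,|x|\}$. In both corollaries the gradient is unbiased and $D_{V_0}\ge0$. It remains to find $G$ and $s$.

\paragraph{Corollary \ref{cor:exp}.}
Let $f_z$ denote $(M/m_I)V_I$ in the finite case and $nf(\cdot,z)$ in the population case. Then $V=V_0+\E f_z$. Each $f_z$ is $(1/M)$-exp-concave, hence convex, and is $(M/\sqrt C)$-Lipschitz. So (A1) holds with $G=G_0+M/\sqrt C$.

Put $Y=\ip{\nabla f_z(\theta)}{\theta-y}/M$. Concavity of $e^{-f_z/M}$ gives $e^{-(f_z(y)-f_z(\theta))/M}\le1+Y$. Hence
\[
D_{f_z}(y,\theta)\ge M\big(Y-\log(1+Y)\big)\ge0.3\,M\omega(Y).
\]
Split $Y=Y'+Y''$ with $Y'=Y1_{\{|Y|\le1\}}$. Since $\omega$ is $2$-Lipschitz,
\[
\E\,\omega(Y-\E Y)\le\operatorname{Var}Y'+2\,\E|Y''-\E Y''|\le4\,\E\,\omega(Y).
\]
Here $Z=M(Y-\E Y)$. With $s=20M$, the left side of (A3) is
\[
\tfrac M{20}\,\E\,\omega(Y-\E Y)\le\tfrac M5\,\E\,\omega(Y)\le D_V(y,\theta).
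\]
Apply Theorem \ref{thm:main}. \qed

\paragraph{Corollary \ref{cor:fam}.}
The function $F$ is convex with $\nabla F=\E_\theta t$. So (A1) holds with $G=G_0+2nR$. Put $Y=\ip{t(x)-\E_\theta t}{\theta-y}$ and $\Delta=\log\E e^{-Y}\ge0$. Then $\E Y=0$, $Z=nY$ and $D_V(y,\theta)\ge nD_F(y,\theta)=n\Delta$.

If $\Delta\le1$, then \eqref{eq:elem} gives $\E\,\omega(Y)\le e(e^\Delta-1)\le5\Delta$. If $\Delta>1$, write $Y_-=\max\{-Y,0\}$. Then
\[
\E\,\omega(Y)\le\E|Y|=2\,\E Y_-\le2\log\E e^{Y_-}\le2\log(1+e^\Delta)\le4\Delta .
\]
Thus (A3) holds with $s=5n$. Apply Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:lower}}

We prove the lower bounds $s/7$ and $d/4$. Their maximum is at least $(s+d)/11$.

\paragraph{The bound $s/7$.}
This is a standard two-point argument, as in \cite{CBL}. Let $K=[-1,1]\times[-d^{-1/2},d^{-1/2}]^{d-1}$ and $m=s^{-1/2}\le1/4$. Take
\[
V_\pm=\tfrac s2\,|\theta\mp me_1|^2,\qquad g=s(\theta-ze_1),
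\]
where $z\in\{-1,1\}$ has mean $\pm m$. Then (A1)--(A3) hold with $G=3s$ and $C=1/s$, and $G\sqrt C=3\sqrt s$.

The event $\{\theta_1>0\}$ has probability at least $0.83$ under $\pi_+$ and at most $0.17$ under $\pi_-$. The two output laws are therefore at total variation distance at least $0.4$. By Pinsker's inequality their relative entropy is at least $0.32$. Each query contributes $m\log\frac{1+m}{1-m}\le2.05/s$ to the relative entropy of the transcripts. By the chain rule, the expected number of queries under $V_+$ is at least $s/7$.

\paragraph{The bound $d/4$.}
We adapt the optimization lower bound of \cite{GKNS}. Let $v$ be uniform on $\{\pm1\}^d$. On the centred ball of radius $5\sqrt d$, take
\[
V(\theta)=4d\max_iv_i\theta_i+|\theta|^2/2,
\]
with exact subgradients. The assumptions hold with $G=9d$ and $C=1$. The minimizer is $\theta^*=-4v\in K$. Strong convexity and integration by parts give
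\[
\E_\pi|\theta-\theta^*|^2\le\E_\pi\ip{\nabla V}{\theta-\theta^*}\le d,
\]
where the boundary term has the favourable sign because $\theta^*\in K$. Call a coordinate \emph{wrong} if $v_i\theta_i\ge0$. Each wrong coordinate contributes at least $16$ to $|\theta-\theta^*|^2$. So the algorithm's output has at most $d/16+d/8$ wrong coordinates in expectation.

Answer a query $\theta$ as follows. Scan the coordinates in decreasing order of $|\theta_i|$, breaking ties by index, and reveal each $v_i$ until one satisfies $v_i\theta_i=|\theta_i|$. That index attains the maximum. If there is none, all signs have been revealed, and we take the first maximizing index. Return $4d\,v_ie_i+\theta$ for the index $i$ found.

Each newly revealed sign ends the scan with probability at least $1/2$. A query thus reveals at most two new signs in expectation. Unrevealed signs stay uniform, so each unrevealed coordinate of the output is wrong with probability at least $1/2$. If $q$ is the expected number of queries, then $(d-2q)/2\le3d/16$. Hence $q\ge d/4$, and the same bound holds for some fixed $v$. \qed

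\end{document}
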